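# The Complexity of Decision Problems in the Multiplicative-Additive Fragments of Boolean Nonassociative Lambek Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ma proved that Boolean Nonassociative Lambek Calculus with empty antecedents ($\mathsf{BFNL^*}$) is PSPACE-hard. We classify provability and finitary consequence for all 32 sets of connectives chosen from $\cdot,\backslash,/,\wedge,\vee$, with and without empty antecedents. Provability is PSPACE-complete if the set contains $\{\cdot,\backslash,\vee\}$, $\{\cdot,/,\vee\}$ or $\{\backslash,/,\wedge,\vee\}$. Every other case is in P, NP-complete or coNP-complete, and we determine which. The PSPACE lower bound holds for every logic whose $\{\cdot,\backslash,\vee\}$-fragment lies between those of Full Nonassociative Lambek Calculus and intuitionistic logic. Nonassociative Lambek Calculus with conjunction is in P, but becomes NP-complete when empty antecedents are admitted. Two connectives already make the consequence relation EXPTIME-complete. It also follows that the positive relevant logic $\mathsf{B^+}$ is coNP-complete.

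## 1 Introduction and Preliminaries

Nonassociative Lambek Calculus ($\mathsf{NL}$) goes back to Lambek [11]. It is decidable in polynomial time [6]. So is its finitary consequence relation, both without the unit [4] and with it [3]. Adding $\wedge$ and $\vee$ gives $\mathsf{FNL}$, adding distribution gives $\mathsf{DFNL}$, and adding Boolean negation gives $\mathsf{BFNL}$ [5]. A star indicates that empty antecedents are admitted.

Lin and Ma [12] showed that provability in $\mathsf{BFNL^*}$ and consequence in $\mathsf{DFNL}$ are PSPACE-hard. They later obtained PSPACE-completeness for the equational theory of residuated Boolean algebras [13]. Shkatov and Van Alten [17] proved that consequence in $\mathsf{DFNL}$ with bounds is EXPTIME-complete. Płaczek [15] extended the upper bound to $\mathsf{BFNL}$, with or without the unit. In the associative calculus, one division and one additive connective suffice for PSPACE-hardness [8], and Horčík and Terui [7] proved PSPACE-hardness for every consistent extension of the full associative calculus with the disjunction property.

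The reduction in [12] starts from modal logic $\mathsf K$ and uses Boolean negation. We remove negation from the lower bound, extend the bound to whole intervals of logics, and determine which connectives it needs. For $\Sigma\subseteq\{\cdot,\backslash,/,\wedge,\vee\}$, a *$\Sigma$-sequent* is one whose formulae are built from letters by connectives in $\Sigma$. Our main result is the following classification of provability for $\Sigma$-sequents. The first row that applies is to be used.

| $\Sigma$ | $\mathsf{BFNL}$ | $\mathsf{BFNL^*}$ |
|---|---|---|
| contains $\{\cdot,\backslash,\vee\}$, $\{\cdot,/,\vee\}$ or $\{\backslash,/,\wedge,\vee\}$ | PSPACE-complete | PSPACE-complete |
| equals $\{\vee\}$ | in P | in P |
| equals $\{\backslash,\vee\}$ or $\{/,\vee\}$ | in P | coNP-complete |
| contains $\vee$ | coNP-complete | coNP-complete |
| contains $\{\cdot,\backslash,\wedge\}$ or $\{\cdot,/,\wedge\}$ | in P | NP-complete |
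| all remaining sets | in P | in P |

We also classify consequence for every $\Sigma$. Since $\mathsf{BFNL}$ is conservative over $\mathsf{DFNL}$, even with assumptions (see [15]), the results for $\mathsf{BFNL}$ apply to $\mathsf{DFNL}$. We do not classify proper fragments containing negation or constants. The closest precedents for our algorithms with $\wedge$ are the polynomial algorithms for intersection type subtyping [16], which has one implication, and for the description logic $\mathcal{EL}$ [2], which has none.

Section 2 treats the PSPACE-hard cases. Sections 3 and 4 treat the remaining fragments without and with disjunction. Section 5 deals with assumptions, and Section 6 with related systems.

We first fix notation. Formula trees are built from formulae by $\circ$. The starred systems also have the empty tree $\Lambda$, with $\Lambda\circ\Gamma=\Gamma\circ\Lambda=\Gamma$. The system $\mathsf{FNL}$ has the axioms $A\Rightarrow A$, the cut rule, and the rules

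$$\frac{\Delta\Rightarrow A\quad\Gamma[B]\Rightarrow C}{\Gamma[\Delta\circ(A\backslash B)]\Rightarrow C}\qquad\frac{A\circ\Gamma\Rightarrow B}{\Gamma\Rightarrow A\backslash B}\qquad\frac{\Gamma[A\circ B]\Rightarrow C}{\Gamma[A\cdot B]\Rightarrow C}\qquad\frac{\Gamma\Rightarrow A\quad\Delta\Rightarrow B}{\Gamma\circ\Delta\Rightarrow A\cdot B}$$

$$\frac{\Gamma[A_i]\Rightarrow C}{\Gamma[A_1\wedge A_2]\Rightarrow C}\qquad\frac{\Gamma\Rightarrow A\quad\Gamma\Rightarrow B}{\Gamma\Rightarrow A\wedge B}\qquad\frac{\Gamma[A]\Rightarrow C\quad\Gamma[B]\Rightarrow C}{\Gamma[A\vee B]\Rightarrow C}\qquad\frac{\Gamma\Rightarrow A_i}{\Gamma\Rightarrow A_1\vee A_2}$$

together with the mirror images of the first two for $/$. The system $\mathsf{DFNL}$ adds $A\wedge(B\vee C)\Rightarrow(A\wedge B)\vee(A\wedge C)$. The system $\mathsf{BFNL}$ further adds $\Gamma[\bot]\Rightarrow A$, $\Gamma\Rightarrow\top$, $A\wedge\neg A\Rightarrow\bot$ and $\top\Rightarrow A\vee\neg A$.

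A sequent $A\Rightarrow B$ is *simple*. A set $\Phi$ of assumptions is a finite set of simple sequents, not closed under substitution. Mirror symmetry between $\backslash$ and $/$ will be used without comment.

A *model* is a triple $(W,R,V)$ with $R\subseteq W^3$ and $V(p)\subseteq W$. Boolean connectives are interpreted by set operations, and

$$X\cdot Y=\{z: Rzxy\text{ for some }x\in X,\ y\in Y\},$$
$$X\backslash Y=\{y:X\cdot\{y\}\subseteq Y\},\qquad Y/X=\{x:\{x\}\cdot X\subseteq Y\}.$$

We interpret $\circ$ as $\cdot$. A *unital* model has a set $U$ of *units* with $U\cdot\{x\}=\{x\}=\{x\}\cdot U$ for all $x$, and then $V(\Lambda)=U$. A sequent $\Gamma\Rightarrow A$ is true if $V(\Gamma)\subseteq V(A)$. The following fact is standard.

**Lemma 1.** *A sequent is derivable from $\Phi$ in $\mathsf{BFNL}$ (in $\mathsf{BFNL^*}$) iff it is true in all models (all unital models) of $\Phi$.*

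*Proof.* Soundness is an induction on derivations. For completeness use the Jónsson–Tarski construction. Let $W$ consist of the ultrafilters of formulae modulo interderivability from $\Phi$. Let $Rzxy$ mean that $A\cdot B\in z$ for all $A\in x$ and $B\in y$, and let $V(p)=\{x:p\in x\}$. As usual, two filters whose products lie in an ultrafilter $z$ extend to ultrafilters with the same property. This yields $V(A)=\{x:A\in x\}$.

For $\mathsf{BFNL^*}$, let $F$ be the filter $\{A:\Phi\vdash\Lambda\Rightarrow A\}$, and let $U$ consist of the ultrafilters extending $F$. Every $e\in U$ contains all formulae $A/A$ and $A\backslash A$, so $Rzex$ or $Rzxe$ implies $z=x$. All products of members of $F$ and of $x$, in either order, lie in $x$. Hence $x$ has a left and a right unit. Finally, every $A\notin F$ is omitted by some $e\in U$. ∎

To build models we label points with signed formulae. A labelling of $(W,R)$ is *correct* if it satisfies the following conditions.

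- **(H1)** No point carries $+\bot$, $-\top$, or both $+p$ and $-p$. At each point, $+A\wedge B$ requires $+A$ and $+B$, and $-A\wedge B$ requires $-A$ or $-B$. The dual conditions hold for $\vee$, and $\pm\neg A$ requires $\mp A$.
- **(H2)** The label $+A\cdot B$ at $z$ requires some $Rzxy$ with $+A$ at $x$ and $+B$ at $y$. The label $-A\backslash B$ at $y$ requires some $Rzxy$ with $+A$ at $x$ and $-B$ at $z$. The mirror condition holds for $/$.
- **(H3)** Whenever $Rzxy$, the label $-A\cdot B$ at $z$ requires $-A$ at $x$ or $-B$ at $y$, and the label $+A\backslash B$ at $y$ requires $-A$ at $x$ or $+B$ at $z$. The mirror condition holds for $/$.

Induction on formulae gives the next lemma.

**Lemma 2.** *Given a correct labelling, let $V(p)$ be the set of points carrying $+p$. Then $A$ is true at points carrying $+A$ and false at points carrying $-A$.*

Let $|A|$ be the number of occurrences of letters and connectives in $A$. For negation-free $A$, let $\operatorname{res}(A)$ be the least set of subformula occurrences that contains $A$ and is closed under the following steps:

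- from $B\wedge C$, $B\vee C$ or $B\cdot C$, pass to $B$ and to $C$;
- from $B\backslash C$ or $C/B$, pass to $C$.

Let $\arg(A)$ consist of the occurrences $B$ with $B\backslash C$ or $C/B$ in $\operatorname{res}(A)$. *The occurrences in $\arg(A)$ are pairwise disjoint.* For a list of formulae we take unions of these sets and sums of sizes.

## 2 PSPACE-hard Decision Problems above FNL

In this section we reduce from the PSPACE-complete truth problem for formulae

$$\varphi=\forall x_1\exists x_2\cdots\forall x_{n-1}\exists x_n\ (\alpha_1\vee\dots\vee\alpha_m),$$

where $n\ge2$ is even. Each $\alpha_i$ is a consistent conjunction of literals, which we view as a partial map from $\{1,\dots,n\}$ to $\{0,1\}$.

For $a\in\{0,1\}^n$, let $a[k:=b]$ be $a$ with its $k$-th bit set to $b$. Say that $a$ *wins at $n$* if it extends some $\alpha_i$. Say that $a$ *wins at $k-1$* if $a[k:=b]$ wins at $k$ for both $b$ when $k$ is odd, and for some $b$ when $k$ is even. Then $\varphi$ is true iff $0^n$ wins at $0$.

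As in [18, 7], fresh letters will keep subformulae from being duplicated, and the disjunction property will recover the existential choices. Without associativity we cannot regroup the antecedent to reach earlier choices. We therefore write a new copy of the assignment at each step and make every incorrect copy immediately provable.

Take letters $p^k_{j,b}$ for $0\le k\le n$, $1\le j\le n$ and $b\in\{0,1\}$. We call $k$ the *level*. For a partial assignment $\alpha$, let $C^k_j(\alpha)$ be $p^k_{j,\alpha(j)}$ if $\alpha(j)$ is defined, and $p^k_{j,0}\vee p^k_{j,1}$ otherwise. Put

$$[\alpha]_k=C^k_1(\alpha)\cdot(C^k_2(\alpha)\cdot(\cdots C^k_n(\alpha))),\qquad\langle\alpha\rangle_k=\bigwedge_j C^k_j(\alpha),\qquad T_k=[\emptyset]_k.$$

We write $[j,b]_k$ and $\langle j,b\rangle_k$ when $\alpha=\{j\mapsto b\}$. In $\mathsf{FNL}$, the formula $[\alpha]_k$ is interderivable with the disjunction of all $[a]_k$ with $a\supseteq\alpha$. The same holds for $\langle\alpha\rangle_k$ in $\mathsf{DFNL}$.

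The first encoding uses $\cdot,\backslash,\vee$ and further letters $s,q_k$. Put $G_n=\bigvee_i[\alpha_i]_n$, and for odd $k$ define

$$\begin{aligned}
K_k&=T_k\backslash((G_{k+1}\vee s)\backslash q_k),\\
J_k&=T_k\backslash(s\backslash q_k),\\
D_k&=\bigvee_{j\ne k,\ b}\big([j,b]_k\cdot J_k\big)\cdot[j,1-b]_{k-1},\\
D'_k&=\bigvee_{j\ne k+1,\ b}[j,b]_{k+1}\cdot\big([j,1-b]_k\cdot J_k\big),\\
Z_k&=\bigvee_b\ [k+1,b]_{k+1}\backslash(D'_k\vee q_k),\\
G_{k-1}&=(T_k\cdot K_k)\backslash\big(D_k\vee(Z_k\cdot T_{k-1})\big).
\end{aligned}$$

Note that $K_k\Rightarrow J_k$ is provable in $\mathsf{FNL}$.

The second encoding uses $\backslash,/,\wedge,\vee$. Put $H_n=\bigvee_i\langle\alpha_i\rangle_n$, and for $1\le k\le n$ define

$$\begin{aligned}
Y_k&=\big((H_k\backslash q_k)/\langle\emptyset\rangle_{k-1}\big)\wedge\bigwedge_{j\ne k,\ b}\big((p^k_{j,1-b}\backslash q_k)/p^{k-1}_{j,b}\big),\\
H_{k-1}&=Y_k\backslash\big((\langle k,0\rangle_k\backslash q_k)\star(\langle k,1\rangle_k\backslash q_k)\big),
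\end{aligned}$$

where $\star$ is $\wedge$ for odd $k$ and $\vee$ for even $k$. In each recursion the previous formula occurs once, so $G_0$ and $H_0$ are computable in polynomial time. We abbreviate $N_{k,a}=\bigvee_{j\ne k}p^k_{j,1-a(j)}$.

**Lemma 3.** *Suppose that $a$ wins at $k$. Then $\vdash_{\mathsf{DFNL}}\langle a\rangle_k\Rightarrow H_k$, and if $k$ is even then $\vdash_{\mathsf{FNL}}[a]_k\Rightarrow G_k$.*

*Proof.* We use downward induction. The case $k=n$ is immediate.

Let $a$ win at $k-1$, with $k$ odd. For $G_{k-1}$ it suffices to derive, for every $a'$,

$$([a']_k\circ K_k)\circ[a]_{k-1}\Rightarrow D_k\vee(Z_k\cdot T_{k-1}).$$

If $a'$ differs from $a$ at some $j\neq k$, the antecedent derives $D_k$. Otherwise $a'$ wins at $k$, and it suffices to derive $[a']_k\circ K_k\Rightarrow Z_k$. Choose $b$ such that $a'[k+1:=b]$ wins at $k+1$. We need, for every $a''$ with $a''(k+1)=b$,

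$$[a'']_{k+1}\circ([a']_k\circ K_k)\Rightarrow D'_k\vee q_k.$$

If $a''$ differs from $a'$ at some $j\ne k+1$, the antecedent derives $D'_k$. Otherwise $[a'']_{k+1}\Rightarrow G_{k+1}$ by the induction hypothesis, and two left rules for $\backslash$ give $q_k$.

For $H_{k-1}$, let $a$ win at $k-1$, with $k$ arbitrary. The conjuncts of $Y_k$ give

$$Y_k\circ\langle a\rangle_{k-1}\Rightarrow(H_k\vee N_{k,a})\backslash q_k.$$

Distribution gives $\langle k,b\rangle_k\Rightarrow\langle a[k:=b]\rangle_k\vee N_{k,a}$. Hence, whenever $a[k:=b]$ wins at $k$, the induction hypothesis yields $Y_k\circ\langle a\rangle_{k-1}\Rightarrow\langle k,b\rangle_k\backslash q_k$. The right rules for $\star$ and $\backslash$ finish the proof. ∎

For the converse, consider lattices with a least element $\bot$ and a residuated multiplication with unit $1$. The multiplication need not be associative. Call a variety $\mathcal V$ of such algebras *disjunctive* if it is nontrivial and the validity of $1\le A\vee B$ always implies the validity of $1\le A$ or of $1\le B$. Heyting algebras, with $\cdot=\wedge$, form a disjunctive variety. Note that $\bot$ is a multiplicative zero, so $1\le\bot$ fails in every nontrivial algebra.

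Let $\sigma_{k,a}$ substitute $1$ for each $p^k_{j,a(j)}$ and $\bot$ for each $p^k_{j,1-a(j)}$. It makes $[\alpha]_k$ and $\langle\alpha\rangle_k$ equal to $1$ if $a\supseteq\alpha$, and equal to $\bot$ otherwise.

**Lemma 4.** *Let $\mathcal V$ be disjunctive. If $[0^n]_0\le G_0$ or $\langle0^n\rangle_0\le H_0$ is valid in $\mathcal V$, then $\varphi$ is true.*

*Proof.* Substitute $\bot$ for $s$ throughout, keeping the names of the formulae. We show by downward induction that $a$ wins at $k$ if $1\le\sigma_{k,a}G_k$ is valid ($k$ even), and also if $1\le\sigma_{k,a}H_k$ is valid. For $k=n$ the right side equals $\bot$ unless $a$ wins.

Assume $1\le\sigma_{k-1,a}G_{k-1}$, with $k$ odd. Let $a'=a[k:=c]$, where $c$ is arbitrary. Apply $\sigma_{k,a'}$ and substitute $G_{k+1}$ for $q_k$. These substitutions do not affect $G_{k+1}$. Afterwards $T_{k-1}=T_k=1$, $D_k=\bot$ and $1\le K_k$. Thus the resulting instance of $1\le Z_k$ is valid.

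Since $\mathcal V$ is disjunctive, for some $b$ the corresponding instance of

$$[k+1,b]_{k+1}\le D'_k\vee G_{k+1}$$

is valid. Now apply $\sigma_{k+1,a''}$ with $a''=a'[k+1:=b]$. The left side becomes $1$, and each disjunct of $D'_k$ acquires a factor $\bot$. Hence $1\le\sigma_{k+1,a''}G_{k+1}$. So $a''$ wins at $k+1$, and $a'$ wins at $k$. As $c$ was arbitrary, $a$ wins at $k-1$.

Next assume $1\le\sigma_{k-1,a}H_{k-1}$, and substitute $H_k\vee N_{k,a}$ for $q_k$. Every conjunct of $Y_k$ now has the form $X/\bot$, or the form $X/1$ with $1\le X$. So $1\le Y_k$. Consequently $\langle k,b\rangle_k\le H_k\vee N_{k,a}$ is valid for both $b$ if $k$ is odd, and for some $b$ if $k$ is even. For such $b$, applying $\sigma_{k,a[k:=b]}$ gives $1\le\sigma_{k,a[k:=b]}H_k$. The induction hypothesis shows that $a$ wins at $k-1$. ∎

Lemmas 3 and 4 give a nonassociative counterpart of the Horčík–Terui theorem. Unlike theirs, it assumes a least element.

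**Theorem 5.** *Let $\mathcal V$ be a disjunctive variety, for instance that of Heyting algebras. A set $\mathbf L$ of sequents is PSPACE-hard if either of the following holds.*

1. *$\mathbf L$ contains every simple $\{\cdot,\backslash,\vee\}$-sequent provable in $\mathsf{FNL}$, and all its simple $\{\cdot,\backslash,\vee\}$-sequents are valid in $\mathcal V$.*
2. *$\mathbf L$ contains every simple $\{\backslash,/,\wedge,\vee\}$-sequent provable in $\mathsf{DFNL}$, and all its simple $\{\backslash,/,\wedge,\vee\}$-sequents are valid in $\mathcal V$.*

The Boolean systems do not have the disjunction property, but the next lemma brings them under Theorem 5. A *semilattice model* is a finite join-semilattice with least element $0$, where $Rzxy$ means $z=x\sqcup y$ and $U=\{0\}$. Such a model is unital.

**Lemma 6.** *A simple $\{\cdot,\backslash,/,\wedge,\vee\}$-sequent true in all semilattice models is valid in Heyting algebras.*

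*Proof.* Take an intuitionistic countermodel on a finite tree. Add a greatest point at which all letters are true. All our formulae are true there, so truth at the old points is unchanged. The result is a join-semilattice with a least element. On its upward closed sets, $\cdot$ is intersection and both divisions are Heyting implication. Thus it is a semilattice model refuting the sequent. ∎

For the upper bound we use the familiar recursion on modal depth (cf. [10, 13]), adapted to units.

**Lemma 7.** *Provability in $\mathsf{BFNL}$ and $\mathsf{BFNL^*}$, in the full language, is in PSPACE.*

*Proof.* We treat $\mathsf{BFNL^*}$. For $\mathsf{BFNL}$, omit everything about units. We may assume that the input is $B\Rightarrow A$ or $\Lambda\Rightarrow A$.

Let $S_d$ consist of its subformulae in which $\cdot,\backslash,/$ are nested to depth at most $d$, with $S_{-1}=\emptyset$. A *$d$-type* gives one sign to each member of $S_d$, obeys (H1), and is marked as a unit or a non-unit. Its *tasks* are its requirements under (H2) and the requirements of a left and a right unit. An *edge* is a triple of one of these shapes:

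- $(z,x,y)$, with three distinct points and with $x,y$ non-units;
- $(x,e,x)$ or $(x,x,e)$, with $x$ a non-unit and $e$ a unit;
- $(e,e,e)$, with $e$ a unit.

All $(-1)$-types are *good*. For $d\ge0$, a $d$-type $t$ is good if each of its tasks is met by an edge obeying (H3), in which the point concerned carries $t$ and the other points carry good $(d-1)$-types.

The $d$-type of a point in a unital model is good, by induction on $d$. Indeed, take a triple of the model that meets the task. Its last two coordinates determine one of the shapes, and we label that edge with the actual types.

Conversely, start with a point carrying a good type. Attach a fresh edge for each task, and continue recursively at the new points. Give each unit of $(-1)$-type a loop $(e,e,e)$. Give each non-unit of $(-1)$-type a fresh unlabelled two-sided unit with such a loop. The resulting frame is unital and correctly labelled, so Lemma 2 realizes the initial type.

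Hence, with $d$ the depth of the input, the sequent is unprovable iff some good $d$-type contains $-A$ and, respectively, contains $+B$ or is a unit. Goodness is decided by a recursion of depth $d+1$ that uses polynomial space at each level. ∎

Theorem 5 and Lemmas 1, 6 and 7 yield the first row of the table.

**Theorem 8.** *If $\Sigma$ contains $\{\cdot,\backslash,\vee\}$, $\{\cdot,/,\vee\}$ or $\{\backslash,/,\wedge,\vee\}$, then provability of $\Sigma$-sequents is PSPACE-complete in $\mathsf{BFNL}$ and in $\mathsf{BFNL^*}$.*

## 3 Decision Problem in Fragments without Disjunction

In this section $\vee\notin\Sigma$, and all formulae use only connectives from $\Sigma$. We introduce a calculus in the style of focusing [1], with judgements $\Gamma\Uparrow A$ and $\Gamma\Downarrow A$.

A pair $(\Delta,\Theta)$ is a *split* of $\Gamma$ in either of two cases:

- $\Gamma=\Delta\circ\Theta$, in which case the split is *literal*;
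- $\Delta,\Theta$ are formulae and $\Gamma\Downarrow\Delta\cdot\Theta$, in which case this judgement is an extra premise of any rule using the split.

In the starred case, $(\Lambda,\Gamma)$ and $(\Gamma,\Lambda)$ count as literal splits. The rules are as follows, together with the mirror images of (4) and (6).

1. $A\Downarrow A$.
2. From $\Gamma\Downarrow p$ infer $\Gamma\Uparrow p$.
3. From $\Gamma\Downarrow A_1\wedge A_2$ infer $\Gamma\Downarrow A_i$. From $\Gamma\Uparrow A_1$ and $\Gamma\Uparrow A_2$ infer $\Gamma\Uparrow A_1\wedge A_2$.
4. From $A\circ\Gamma\Uparrow B$ infer $\Gamma\Uparrow A\backslash B$.
5. For a split $(\Delta,\Theta)$ of $\Gamma$, from $\Delta\Uparrow A$ and $\Theta\Uparrow B$ infer $\Gamma\Uparrow A\cdot B$.
6. For a split $(\Delta,\Theta)$ of $\Gamma$, from $\Delta\Uparrow A$ and $\Theta\Downarrow A\backslash B$ infer $\Gamma\Downarrow B$.
7. For $(A\Rightarrow B)\in\Phi$, from $\Gamma\Uparrow A$ infer $\Gamma\Downarrow B$.

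**Lemma 9.** *A $\Sigma$-sequent $\Gamma\Rightarrow A$ is derivable from $\Phi$ in $\mathsf{BFNL}$ (in $\mathsf{BFNL^*}$) iff $\Gamma\Uparrow A$ is derivable. In that case it is derivable from $\Phi$ in $\mathsf{FNL}$ (in $\mathsf{FNL^*}$) using only the connectives in $\Sigma$.*

*Proof.* When both arrows are read as $\Rightarrow$, all seven rules are derivable in that fragment of $\mathsf{FNL}$ or $\mathsf{FNL^*}$.

For the converse let $W$ be the set of all trees, and let $R\,\Gamma\Delta\Theta$ mean that $(\Delta,\Theta)$ is a split of $\Gamma$. In the starred case this frame is unital, with $U=\{\Lambda\}$. Put $+A$ at $\Gamma$ if $\Gamma\Downarrow A$ is derivable, and $-A$ at $\Gamma$ if $\Gamma\Uparrow A$ is not.

Rules (2) and (3) give (H1). Rules (1) and (4), with the definition of splits, give (H2). Rules (5) and (6) give (H3). By (7) and Lemma 2, the resulting model satisfies $\Phi$. By (1) and the literal splits, $\Gamma\in V(\Gamma)$. So if $\Gamma\Uparrow A$ is underivable, this model refutes $\Gamma\Rightarrow A$. ∎

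Now let $\Phi=\emptyset$, and fix an input $\Gamma_0\Rightarrow A_0$ with set of subformulae $S$. The *base trees* are the subtrees of $\Gamma_0$, the members of $S$, and, in the starred case, $\Lambda$.

Suppose that for each pair $(\Gamma,A\cdot B)$ we have *selected* one literal split of $\Gamma$, provided there is one. Let $Q$ be the least set that contains all pairs $(\Delta,A)$ with $\Delta$ a base tree and $A\in S$, and is closed under these steps:

- from $(\Gamma,A\wedge B)$, pass to $(\Gamma,A)$ and $(\Gamma,B)$;
- from $(\Gamma,E\backslash F)$, pass to $(E\circ\Gamma,F)$ and to every $(\Gamma,C)$ with $C\in\arg(E)$, and symmetrically for $/$;
- from $(\Gamma,A\cdot B)$, pass to $(\Delta,A)$ and $(\Theta,B)$, where $(\Delta,\Theta)$ is the selected split.

Each step passes to pairwise disjoint proper subformula occurrences. So an initial pair $(\Delta,A)$ generates at most $|A|$ pairs, each obtained by adding at most $|A|$ symbols to $\Delta$ or to a part of it. Thus $Q$ has polynomial size.

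Let $\mathcal T$ be the set of trees in $Q$. Call $\Gamma\Uparrow A$ *local* if $(\Gamma,A)\in Q$. Call $\Gamma\Downarrow A$ local if $\Gamma\in\mathcal T$ and $A\in S$.

**Lemma 10.** *For some selection, every derivable local judgement has a derivation consisting of local judgements.*

*Proof.* Fix a derivation of least height for every derivable judgement. If the one for $\Gamma\Uparrow A\cdot B$ ends with a literal split, select that split. Make the other selections arbitrarily. We need two observations.

(a) If $\Gamma\Downarrow D$ is derivable, then $D\in\operatorname{res}(E)$ for some leaf $E$ of $\Gamma$. In particular $\Gamma\ne\Lambda$. This follows by induction on derivations. Hence a derivable $\Gamma\Downarrow D$ with $\Gamma\in\mathcal T$ is local.

(b) Each non-base tree in $\mathcal T$ has the form $E\circ\Delta$ or $\Delta\circ E$, where $E\in S$, $\Lambda\ne\Delta\in\mathcal T$, and $(\Delta,C)\in Q$ for all $C\in\arg(E)$. This follows by induction on the generation of $Q$. The second step creates only base trees and trees of this form, and the third creates no new trees.

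By (a) and (b), both parts of any split of a tree in $\mathcal T$ lie in $\mathcal T$.

By induction on least height, it suffices to show that the premises of the last rule in the fixed derivation of a local judgement are local. Premises with $\Downarrow$ are local by (a). Premises with $\Uparrow$ in (3) and (4) are local by the definition of $Q$. In (5) the split is either the selected one or consists of two members of $S$, so its premises are local too.

There remains the premise $\Delta\Uparrow A$ of (6). By (a), $A\in S$ and $\Theta\ne\Lambda$. If $\Delta$ is a base tree, we are done. Otherwise the split is literal with both parts nonempty, and $\Gamma$ is not a base tree. Since $\Delta\notin S$, the formula $E$ in (b) must be $\Theta$. By (a), $A\backslash B\in\operatorname{res}(E)$, so $A\in\arg(E)$. Hence $(\Delta,A)\in Q$. ∎

Once $Q$ is given, the judgements with local derivations can be computed in polynomial time by saturation. Without empty antecedents there is only one selection. With them, the choice of a selection can encode an NP-complete problem.

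**Lemma 11.** *Provability of $\{\cdot,\backslash,\wedge\}$-sequents in $\mathsf{BFNL^*}$ is NP-hard.*

*Proof.* We reduce from Set Cover. Given $X_1,\dots,X_n\subseteq X$ and $k\le n$, regard the elements of $X$ as letters, and take new letters $r,h$. Put $I=r\backslash r$, so that $\Lambda\Rightarrow I$ is provable. Write $I^lA$ for $I\cdot(I\cdot(\cdots A))$ with $l$ copies of $I$. Define

$$E_j=I\wedge\bigwedge_{c\in X_j}c,\qquad F_n=I^kh\wedge\bigwedge_{c\in X}I^n(c\cdot I^nh),\qquad F_{j-1}=E_j\backslash(I\cdot F_j).$$

We claim that $h\Rightarrow F_0$ is provable iff at most $k$ of the sets cover $X$.

Given such a cover, put $\Gamma_0=h$. Put $\Gamma_j=E_j\circ\Gamma_{j-1}$ if $X_j$ is chosen, and $\Gamma_j=\Gamma_{j-1}$ otherwise. Then $\Gamma_n\Rightarrow F_n$ is provable, with surplus factors $I$ matched by $\Lambda$. From $\Gamma_j\Rightarrow F_j$ we obtain $E_j\circ\Gamma_{j-1}\Rightarrow I\cdot F_j$, using $\Lambda\Rightarrow I$ or $E_j\Rightarrow I$. This gives $\Gamma_{j-1}\Rightarrow F_{j-1}$.

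Conversely, use the free groupoid with unit $\Lambda$ on generators $h,r,e_1,\dots,e_n$, where $Rzxy$ means $z=x\circ y$. Put $V(h)=\{h\}$ and $V(c)=\{e_j:c\in X_j\}$. Let $V(r)$ be the closure of $\{r\}$ under the maps $t\mapsto t\circ e_j$. Then $V(I)=\{\Lambda,e_1,\dots,e_n\}$ and $e_j\in V(E_j)$.

If $t\ne\Lambda$ satisfies $F_{j-1}$, then $t$ or $e_j\circ t$ satisfies $F_j$. So provability of $h\Rightarrow F_0$ yields a tree $e_{j_l}\circ(\cdots(e_{j_1}\circ h))$ satisfying $F_n$. The first conjunct gives $l\le k$. The other conjuncts say that $X_{j_1},\dots,X_{j_l}$ cover $X$. ∎

**Theorem 12.** *Let $\vee\notin\Sigma$. Provability of $\Sigma$-sequents in $\mathsf{BFNL}$ is in P. In $\mathsf{BFNL^*}$ it is NP-complete if $\Sigma$ contains $\cdot$, $\wedge$ and a division, and it is in P otherwise. The same statements hold for $\mathsf{FNL}$ and $\mathsf{FNL^*}$.*

*Proof.* For $\mathsf{BFNL}$, compute $Q$ and saturate. For $\mathsf{BFNL^*}$, guess the polynomially many selections needed to generate $Q$, and saturate. This gives membership in NP, and Lemma 11 gives hardness.

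If $\Sigma$ has no product, no selection is needed. If it has no division, $Q$ consists of the initial pairs for every selection. If $\wedge\notin\Sigma$, Lemma 9 identifies the problem with a fragment of $\mathsf{NL}$ with unit, which is in P [3]. The last assertion follows from Lemma 9. ∎

## 4 Decision Problem in Fragments with Disjunction

We turn to the sets that contain $\vee$ and are not covered by Theorem 8. We use the abbreviations

$$\operatorname{st}(\Gamma;\Delta_1,\dots,\Delta_r)=\Delta_r\circ(\cdots(\Delta_1\circ\Gamma)),\qquad(A_1,\dots,A_r)\backslash q=A_1\backslash(\cdots(A_r\backslash q)).$$

**Lemma 13.** *(a) For $\Sigma=\{\vee\}$, derivability from $\Phi$ is in P in both systems. (b) For $\Sigma=\{\backslash,\vee\}$, provability in $\mathsf{BFNL}$ is in P.*

*Proof.* (a) For a simple sequent this is classical entailment, which here reduces to satisfiability of dual Horn clauses. No other sequent is derivable. To see this, take points $0,1$ and a unit $e$, with $Rzxy$ for all $z$ and all $x,y\in\{0,1\}$, in addition to the unit triples. Make all letters true exactly at $1$. Then $\Phi$ is true, $e$ refutes $\Lambda\Rightarrow A$, and $0$ refutes every sequent whose antecedent has at least two leaves.

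(b) Write the sequent as $\operatorname{st}(B;\Delta_1,\dots,\Delta_k)\Rightarrow C$, where $B$ is a formula. Provability obeys the following recursion.

1. If $B=B_1\vee B_2$, the sequent is provable iff it is provable with each $B_i$ in place of $B$.
2. If $B$ is not a disjunction and $k\ge1$, it is provable iff $B$ has the form $E\backslash F$ and both $\Delta_1\Rightarrow E$ and $\operatorname{st}(F;\Delta_2,\dots,\Delta_k)\Rightarrow C$ are provable.
3. If $B$ is not a disjunction and $k=0$, then $B\Rightarrow p$ is provable iff $B=p$. Further, $B\Rightarrow E\backslash F$ is provable iff $E\circ B\Rightarrow F$ is, and $B\Rightarrow C_1\vee C_2$ is provable iff some $B\Rightarrow C_i$ is.

Only necessity in clause 2 and in the last case of clause 3 needs an argument. We may take disjoint unions of models. We may also add triples whose last coordinate is a new point, since this does not change the truth of formulae at old points. Include a point $o$, with $Rooo$, at which all letters are true. It satisfies every nonempty tree. Include also a point $u$, with $Ruou$, at which no letter is true. By induction, $u$ refutes every formula.

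For clause 2, suppose that $B$ is a letter, or that $B=E\backslash F$ and some point $y$ satisfies $\Delta_1$ but not $E$. In the first case put $y=o$. Add new points $x_0,\dots,x_{k-1}$, and let $x_k=u$. Add the triples $Rx_1yx_0$ and $Rx_iox_{i-1}$ for $2\le i\le k$, and make all letters true at $x_0$. Then $x_0$ satisfies $B$, so $u$ refutes the sequent. If instead the second sequent in clause 2 has a countermodel, let $z$ be the point witnessing its leaf $F$. A new point $x$ with the single triple $Rzox$ satisfies $E\backslash F$, and the original sequent is refuted.

For clause 3, let $x_i$ satisfy $B$ and refute $C_i$, for $i=1,2$. Add a point $x$ whose letters are those true at both $x_i$, and put $Rzyx$ iff $Rzyx_1$ or $Rzyx_2$. A formula other than a disjunction holds at $x$ iff it holds at both $x_i$. Hence $x$ satisfies $B$ and refutes $C_1\vee C_2$.

Each step decreases the number of connectives. Every succedent encountered is a subformula of the input. Every antecedent is either a tree of at most two subformulae, or an input subtree in which one subtree on the rightmost branch is replaced by a subformula. There are polynomially many such sequents, so dynamic programming applies. ∎

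**Lemma 14.** *Let $\Sigma$ be $\{\cdot,\wedge,\vee\}$, $\{\backslash,\wedge,\vee\}$ or $\{\backslash,/,\vee\}$. In both systems, every unprovable $\Sigma$-sequent has a countermodel of polynomial size, unital in the starred case. Hence provability is in coNP.*

*Proof.* Let $\mathfrak M$ refute $\Gamma\Rightarrow A_0$, and let $S$ list the subformula occurrences of this sequent.

*The case $\{\cdot,\wedge,\vee\}$.* Keep the refuting point and the linearly many points that witness the truth of $\Gamma$ there. In the unital case also keep a left and a right unit of each. Every unit $e$ satisfies $Reee$, so the induced submodel is then unital. It still satisfies $\Gamma$ at the refuting point. It still refutes $A_0$ there, because truth of formulae in this language passes from a submodel to the whole model.

*Common part of the other two cases.* We construct a correctly labelled frame, whose points we call nodes. If $\Gamma\neq\Lambda$, take one *root node* for each subtree occurrence of $\Gamma$, and join these nodes by triples in the shape of $\Gamma$. Each has as its *image* the corresponding witness in $\mathfrak M$. In the unital case, for each $E,F\in S$ with $V(E)\not\subseteq V(F)$, take another root node with image in $V(E)\setminus V(F)$. Label each root node with all members of $S$, signed according to their truth at the image. The triples introduced so far obey (H3).

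In the unital case we finish the construction by adding a single unit $\varepsilon$, with triples $(\xi,\varepsilon,\xi)$ and $(\xi,\xi,\varepsilon)$ for all nodes $\xi$. It carries $-A$ for every $A\in S$ that is false at some unit of $\mathfrak M$, and it has no positive labels. Clearly (H1) holds at $\varepsilon$. If $E\backslash F$ or $F/E$ is false at a unit, then $V(E)\not\subseteq V(F)$, so a root node supplies (H2) at $\varepsilon$. The unit triples obey (H3) provided the following holds.

$(*)$ If a node carries $+C\backslash D$ or $+D/C$, and $C$ is true at all units of $\mathfrak M$, then the node carries $+D$.

It remains to meet (H2) at the root nodes with polynomially many further nodes, while maintaining (H1), (H3) and $(*)$. Lemma 2 then gives the required countermodel.

*The case $\{\backslash,\wedge,\vee\}$.* Each node has data $(x,P,N)$, where $x$ is its image and $P,N$ are lists of formulae, with $P$ nonempty. It carries $+A$ for all $A\in\operatorname{res}(P)$ true at $x$. It carries $-A$ for all $A$ that are false at $x$ and are reached from a member of $N$ by descending through $\wedge$ and $\vee$ only. Root nodes have $P=N=S$. Conditions (H1) and $(*)$ are immediate.

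For each occurrence $E\backslash F$ labelled negatively at a node $\xi$ with data $(x,P,N)$, choose $Rzyx$ in $\mathfrak M$ with $y\models E$ and $z\not\models F$. Create a node $\eta$ with data $(y,(E),\arg(P))$, a node $\zeta$ with data $(z,P,(F))$, and the triple $(\zeta,\eta,\xi)$. Continue recursively at $\eta$ and $\zeta$.

To check (H3), let $\xi$ carry $+C\backslash D$. If $y\not\models C$, then $\eta$ carries $-C$. Otherwise $z\models D$, and $\zeta$ carries $+D$.

We claim that a node has at most $2|P||N|$ descendants. Use induction on $|P|+|N|$, which decreases because $|\arg(P)|\le|P|$. The occurrences $E\backslash F$ treated at the node are disjoint in $N$. So the number of descendants is at most

$$\sum_{E\backslash F}\big(2+2|E||P|+2|P||F|\big)\le2|P|\sum_{E\backslash F}|E\backslash F|\le2|P||N|.$$

*The case $\{\backslash,/,\vee\}$.* A *chain from $E$* is a sequence of occurrences starting at $E$ and continued as follows. From a disjunction it passes to one disjunct. In the unital case, it passes from $C\backslash D$ or $D/C$ to $D$ if $C$ is true at all units. In all other cases it stops. Every point satisfying $E$ satisfies all members of some chain from $E$. A chain is determined by its ends, so there are quadratically many.

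For each chain $c$ satisfied at some point, create a node $c$. It carries $+A$ for all $A$ in $c$, and $-A$ for all $A\in S$ false at some point satisfying $c$. All other nodes, including the root nodes, are *ordinary*. An ordinary node has an image and carries $+A$ for all $A\in S$ true there. Its negative labels will be false there.

We define a procedure $\operatorname{ref}(\xi,x,G)$. It applies when $x\not\models G$ and $\xi$ is either an ordinary node with image $x$ or a chain satisfied at $x$. It puts $-G$ at $\xi$ and continues as follows.

- If $G$ is a letter, it stops.
- If $G=A\vee B$, it calls $\operatorname{ref}(\xi,x,A)$ and $\operatorname{ref}(\xi,x,B)$.
- If $G=E\backslash F$, it chooses $Rzyx$ with $y\models E$ and $z\not\models F$, and a chain $c$ from $E$ satisfied at $y$. It creates an ordinary node $\zeta$ with image $z$ and the triple $(\zeta,c,\xi)$. It then calls $\operatorname{ref}(\zeta,z,F)$, and $\operatorname{ref}(\xi,x,C)$ for every $C\in\arg(E)$ false at $x$.
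- The case $G=F/E$ is symmetric.

The recursive calls concern disjoint proper subformula occurrences of $G$, so one call creates at most $|G|$ nodes. Run the procedure, with a suitable $x$, for each negative label of each root node and chain node. This creates polynomially many nodes and secures (H1), (H2) and $(*)$.

Finally we check (H3) for $(\zeta,c,\xi)$. Suppose $\xi$ carries $+C\backslash D$. Either $y\not\models C$ and $c$ carries $-C$, or $z\models D$ and $\zeta$ carries $+D$. Suppose $c$ carries $+D/C$, so that $C\in\arg(E)$. Either $x\not\models C$ and the procedure puts $-C$ at $\xi$, or again $\zeta$ carries $+D$. ∎

**Lemma 15.** *Provability is coNP-hard for $\{\cdot,\vee\}$, $\{\wedge,\vee\}$ and $\{\backslash,/,\vee\}$ in both systems, and for $\{\backslash,\vee\}$ in $\mathsf{BFNL^*}$.*

*Proof.* We reduce from the question whether $\psi=\alpha_1\vee\dots\vee\alpha_m$ is a tautology. We use the notation of Section 2 without levels, and write $C_j=C_j(\emptyset)$. An assignment $a$ gives a one-point unital model in which, among the letters $p_{j,b}$, exactly the $p_{j,a(j)}$ are true. There $\cdot$ is conjunction and the divisions are implication.

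For the first two sets use $[\emptyset]\Rightarrow\bigvee_i[\alpha_i]$ and $\langle\emptyset\rangle\Rightarrow\bigvee_i\langle\alpha_i\rangle$. They are provable if $\psi$ is a tautology. Otherwise the model of a falsifying assignment refutes them.

For $\{\backslash,/,\vee\}$, let $M_r=(s,\dots,s)\backslash q$ with $r$ copies of $s$, and put

$$\begin{aligned}
L_i&=M_{n+i-1}/s,\\
B_i&=(L_{i-1}\vee s,\dots,L_1\vee s,\ C_1(\alpha_i)\vee s,\dots,C_n(\alpha_i)\vee s)\backslash q,\\
A_i&=B_i/(M_{n+i}\vee s).
\end{aligned}$$

Both $B_i\Rightarrow M_{n+i-1}$ and $A_i\Rightarrow L_i$ are provable. Downward induction on $i$ therefore gives $\operatorname{st}(M_{n+m};A_m,\dots,A_i)\Rightarrow B_i$. Consider

$$\operatorname{st}(M_{n+m};A_m,\dots,A_1,C_1,\dots,C_n)\Rightarrow q.$$

The left rule for $\vee$ reduces it to the cases where the $C_j$ are replaced by the letters of an assignment $a$. If $a\supseteq\alpha_i$, then $B_i$ takes $A_{i-1},\dots,A_1$ and these letters as arguments and yields $q$. So the sequent is provable if $\psi$ is a tautology. If $a$ falsifies $\psi$, use its one-point model with $s$ and $q$ false. Every $B_i$ has a false argument and so is true. All leaves of the antecedent are then true, and the sequent is refuted.

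For $\{\backslash,\vee\}$ we adapt a padding argument for regular expressions with optional factors [14]. Let $l=nm$ and $O=d\vee(d\backslash d)$. Both $d\Rightarrow O$ and $\Lambda\Rightarrow O$ are provable. Let $\beta_i$ be the list $C_1(\alpha_i)\vee d,\dots,C_n(\alpha_i)\vee d$. With exponents denoting repetition, put $B=(O^l,\beta_1,\dots,\beta_m,O^l)\backslash q$, and consider

$$\operatorname{st}(B;d^l,C_1,\dots,C_n,d^l)\Rightarrow q.$$

Again split into assignments $a$. If $a\supseteq\alpha_i$, match the letters of $a$ with $\beta_i$, and match the other blocks with copies of $d$. Match the remaining copies of $d$ with copies of $O$, and the remaining copies of $O$ with $\Lambda$. Thus the sequent is provable if $\psi$ is a tautology.

Conversely, use the free monoid on the letters, with $V(p)=\{p\}$ for $p\ne q$. Let $V(q)$ be the concatenation of the values of the arguments of $B$, in reverse order. Then $V(O)$ consists of $d$ and the empty word, and the empty word satisfies $B$. If the sequent is provable, then for every $a$,

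$$d^l\,p_{n,a(n)}\cdots p_{1,a(1)}\,d^l\in V(q).$$

The $n$ middle letters must be matched by consecutive arguments from $\beta_1,\dots,\beta_m$. Their indices force these arguments to form a single block $\beta_i$. Hence $a\supseteq\alpha_i$. ∎

Lemmas 13–15 complete the table.

**Theorem 16.** *Suppose that $\vee\in\Sigma$ and $\Sigma$ contains none of $\{\cdot,\backslash,\vee\}$, $\{\cdot,/,\vee\}$, $\{\backslash,/,\wedge,\vee\}$. Provability of $\Sigma$-sequents is in P for $\{\vee\}$ in both systems, and for $\{\backslash,\vee\}$ and $\{/,\vee\}$ in $\mathsf{BFNL}$. In all other cases it is coNP-complete.*

## 5 Decision Problem with Assumptions

Now the input consists of $\Phi$ and a sequent, all over $\Sigma$. We reduce from subsumption in the description logic $\mathcal{FL}_0$.

Its concepts are built from names by $C\sqcap D$ and $\forall r.C$. They are interpreted as subsets of a set $X$ equipped with a binary relation for each role $r$, with $\sqcap$ as intersection and $\forall r$ as the box of $r$. It is EXPTIME-complete to decide whether a finite set of inclusions $C\sqsubseteq D$ entails a further inclusion $C_0\sqsubseteq D_0$ [2]. A top concept may be eliminated: replace it by a new name $t$, add $t\sqsubseteq\forall r.t$ for every role, and replace $C_0$ by $C_0\sqcap t$.

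**Lemma 17.** *In both systems, derivability from assumptions is EXPTIME-hard for each of $\{\backslash,\wedge\}$, $\{\cdot,\vee\}$ and $\{\backslash,\vee\}$.*

*Proof.* Regard names and roles as distinct letters. We give three translations $C\mapsto\widehat C$, and apply each to the given inclusions and to the query.

1. Keep names. Translate $\sqcap$ as $\wedge$, $\forall r.C$ as $r\backslash\widehat C$, and $C\sqsubseteq D$ as $\widehat C\Rightarrow\widehat D$.
2. Keep names. Translate $\sqcap$ as $\vee$, $\forall r.C$ as $r\cdot\widehat C$, and $C\sqsubseteq D$ as $\widehat D\Rightarrow\widehat C$.
3. Take a new letter $q$, and a new letter $a_C$ for each subconcept $C$ of the input. Put $\widehat C=a_C\backslash q$ and translate inclusions as in 1. For the relevant subconcepts, also assume both directions of
$$\widehat{C\sqcap D}\Leftrightarrow(a_C\vee a_D)\backslash q,\qquad\widehat{\forall r.C}\Leftrightarrow r\backslash\widehat C.$$

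Take any model of the translated assumptions. In cases 1 and 3, let $x\mathrel r z$ mean that $Rzyx$ for some $y\in V(r)$, and interpret each name $C$ as $V(\widehat C)$. Then every subconcept $C$ denotes $V(\widehat C)$. In case 2, use the converse relations and interpret each name as the complement of $V(\widehat C)$. Then every subconcept denotes that complement. So if the entailment holds, its translation is derivable in both systems.

Conversely, take a counterexample to the entailment on a set $X$. Add a point for each role $r$, and make the letter $r$ true there only. In cases 1 and 3, put $Rzrx$ iff $x\mathrel r z$. In case 2, put $Rzrx$ iff $z\mathrel r x$.

In case 3, also add a point $a_C$ for each subconcept, with the letter $a_C$ true there only. Add a point $\omega$, with $q$ false there only. For $x\in X$, put $R\,\omega\,a_C\,x$ iff $x\notin C$.

Finally, adjoin a new two-sided unit. In case 1, a name is true on its interpretation and at all new points. In case 2, it is true exactly on the complement of its interpretation within $X$.

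Induction on concepts shows the following. In cases 1 and 3, $\widehat C$ defines $C$ on $X$ and is true at all new points. In case 2, $\widehat C$ defines the complement of $C$ on $X$ and is false at all new points. In case 3, the right sides of the additional assumptions likewise define the intended concepts on $X$ and are true at all new points. So this unital model satisfies the assumptions and refutes the translated query. ∎

**Theorem 18.** *In $\mathsf{BFNL}$ and in $\mathsf{BFNL^*}$, derivability of a $\Sigma$-sequent from a finite set of simple $\Sigma$-sequents is*

1. *in P if $\Sigma\subseteq\{\cdot,\backslash,/\}$, $\Sigma\subseteq\{\cdot,\wedge\}$ or $\Sigma=\{\vee\}$;*
2. *coNP-complete if $\Sigma=\{\wedge,\vee\}$;*
3. *EXPTIME-complete otherwise.*

*Proof.* (1) For $\{\cdot,\backslash,/\}$, Lemma 9 identifies the problem with consequence in $\mathsf{NL}$, without or with the unit. Both are in P [4, 3].

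For $\{\cdot,\wedge\}$, include the subformulae of $\Phi$ in the set $S$ of Section 3. Rules (4) and (6) are absent, and a derivable $\Gamma\Downarrow D$ with $\Gamma$ a base tree has $D\in S$. Hence a derivation of the input involves only base trees and formulae in $S$, and saturation takes polynomial time. The case $\{\vee\}$ is Lemma 13(a).

(2) Hardness follows from Lemma 15. The submodel taken in the first case of Lemma 14 still satisfies $\Phi$, because lattice formulae are evaluated pointwise.

(3) Up to symmetry, every remaining $\Sigma$ contains one of the sets in Lemma 17. Consequence in $\mathsf{BFNL}$, with or without the constant $1$, is in EXPTIME [15]. By Lemma 1 this also covers $\mathsf{BFNL^*}$, with $\Lambda$ read as $1$. ∎

In particular, $\mathsf{NL}$ with conjunction has provability in P, while its consequence relation is unconditionally outside P.

## 6 Some Variants of BFNL*

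Lin and Ma [12] also consider exchange, the constant $1$, and a residuated pair of modalities $\Diamond,\Box^\downarrow$ with the axioms of $\mathsf{K,T,K4,S4}$ or $\mathsf{S5}$. All these additions are sound in semilattice models, if $1$ denotes $U$ and the modalities and their structural brackets denote the identity. So are associativity and the contraction axiom $A\Rightarrow A\cdot A$. Theorem 5 and Lemma 6 therefore give one lower bound for all of them.

**Theorem 19.** *Let a system be obtained from $\mathsf{FNL}$, $\mathsf{DFNL}$ or $\mathsf{BFNL}$, starred or not, by any combination of the additions just listed. Its provability problem is PSPACE-hard already for simple $\{\cdot,\backslash,\vee\}$-sequents.*

Finally, consider the basic positive relevant logic $\mathsf{B^+}$, in the language $\to,\wedge,\vee$. Viganò [19] gave a decision procedure for it using $O(n\log n)$ space. We use two known facts.

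- $A\to B$ is a theorem of $\mathsf{B^+}$ iff $A\Rightarrow B$, with $\to$ read as $\backslash$, is true in all ternary models. This is [9, Theorem 1.4], up to the order of coordinates.
- $\mathsf{B^+}$ has the disjunction property (see [9, footnote 10]).

**Theorem 20.** *Theoremhood in $\mathsf{B^+}$ is coNP-complete.*

*Proof.* For implications, apply Lemmas 14 and 15. No letter is a theorem. A conjunction is a theorem iff both conjuncts are, and a disjunction is a theorem iff some disjunct is. So theoremhood of an arbitrary formula is a monotone Boolean combination, of linear size, of coNP conditions. Hence it is in coNP. ∎
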